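# Sampling Based Approximation Algorithms for Two-Stage Stochastic Location Problems with Several Inflation Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage stochastic location problems admit constant-factor approximations when the scenarios inflate a single metric or, more generally, have order-preserving metrics. We ask what happens when the service cost has several components, such as distance and travel time, whose prices vary separately.

For sums of at most three order-preserving families we give a randomized $O(\log\log n)$-approximation, where $n$ counts nodes and explicitly listed scenarios. It covers direct connections, trees, capacitated cables, and capacitated tours. The summands may be arbitrary metrics, and the algorithm does not need to know them. Unless NP has randomized quasi-polynomial time algorithms, this ratio is optimal up to a constant factor already for two inflation factors, and four inflation factors of unrestricted size rule out the ratio $(\log n)^\delta$ for some $\delta>0$.

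## 1 Introduction

This paper is about how far the service costs of a stochastic location problem may vary before good approximation becomes impossible. The deterministic metric problem has the approximation threshold $1.463\ldots$ [11, 12]. Ravi and Sinha [18] introduced the two-stage stochastic version, and Ye and Zhang [23] obtained the ratio 1.86 when every scenario multiplies one fixed metric by an *inflation factor*. Willamowski and Bley [22] showed that constant ratios persist for *order-preserving* metrics, where each facility ranks the other facilities in the same way in all scenarios. They also proved that arbitrary metrics make the problem as hard as set cover.

A very common cost model lies between these cases. If a shipment costs a fuel price times its distance plus a wage times its duration, there are *two* inflation factors. Such a family is in general not order-preserving, because a near but slow facility and a far but fast one change places as the prices move. We therefore ask how well the problems can be approximated for *sums* of order-preserving families.

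Formally, an instance has a node set $V=\mathcal C\cup\mathcal F$ of clients and facilities, first-stage opening costs $f_i$, and $m$ explicitly given scenarios. Scenario $k\in[m]$ has a probability $p_k>0$, second-stage opening costs $f_i^k$, demands $d_j^k$, and a metric $c^k$ on $V$. Distinct nodes may have distance zero. We put $n:=m+|V|$. A solution opens $F\subseteq\mathcal F$ in the first stage and $F^k\subseteq \mathcal F$ in scenario $k$, and costs

$$\sum_{i\in F}f_i+\sum_{k=1}^m p_k\Big(\sum_{i\in F^k}f_i^k+C^k(F\cup F^k)\Big).$$

The five problems of [22] differ in the service cost $C^k(X)$.

- In tsUFL it is $D^k(X):=\sum_j d_j^k\,c^k(j,X)$.
- In tsUFL-T it is the minimum length $T^k(X)$ of a forest that connects the set $\mathcal C^k_+$ of clients with positive demand to $X$ and uses no other nodes.
- In tsUFL-DT it is $D^k(X)+T^k(X)$.
- In tsCCFL it is the cost of cables of capacity $u$, installed on trees, that carry all demand to $X$. Here $V$ may contain further nodes.
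- In tsCLR it is the length of tours of capacity $u$, rooted in $X$, that serve all demand. Demands may be split.

**Definition 1** *A family of metrics $(c^k)$ is* order-preserving [22] *if every facility $i$ has a list of the other facilities along which $c^k(i,\cdot)$ is non-decreasing for all $k$. It is* $q$-fold order-preserving *if its restriction to $\mathcal F$ is a sum $c^k=c^k_1+\dots+c^k_q$ of $q$ order-preserving families. It has* $q$ inflation factors *if $c^k=\sum_{h=1}^q\gamma_h^k\,c_h$ for fixed metrics $c_h$ and numbers $\gamma^k_h\ge0$. The* spread *is the ratio of the largest to the smallest nonzero $\gamma_h^k$.*

A family with $q$ inflation factors is $q$-fold order-preserving. The table gives the achievable ratios for all five problems. The first column is due to [22]. Our algorithms are randomized, and our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog} n})$.

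| Service costs | $q=1$ | $q=2,3$ | fixed $q\ge4$ |
|---|---|---|---|
| $q$-fold order-preserving, or $q$ inflation factors | $O(1)$ | $\Theta(\log\log n)$ | between $(\log n)^\delta$ and $O(\log n)$ |
| $q$ inflation factors of spread $n^{O(\log n)}$ | $O(1)$ | $\Theta(\log\log n)$ | $\Theta(\log\log n)$ |

Our main contribution is the upper bound for $q\le3$. Even for two unrestricted inflation factors, we know of no earlier guarantee better than the logarithmic one obtained from set cover.

Several metrics on one node set have been studied before. Eisenstat et al. [7] give a logarithmic ratio for arbitrarily evolving metrics. Gørtz and Nagarajan [10] and Chakrabarty et al. [3] treat clustering with a small number of unrelated metrics. In our setting the number of metrics is unbounded, and only the number of summands is small.

The closest results are geometric. A sum of $q$ inflated line metrics has balls that resemble axis-parallel boxes in $\mathbb R^q$. Aronov et al. [2] constructed $\varepsilon$-nets of size $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ for boxes in dimensions two and three. Pach and Tardos [17] showed that this is optimal and fails in dimension four. Our summands have no coordinates and no bounded VC-dimension, and Lemma 6 provides a substitute for the coordinates.

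We borrow the idea of sampling and then repairing a few failed sets from the work on weighted geometric covering [4, 21]. Abbasi et al. [1] also begin with $O(\log\log n)$ sampling rounds, for a different location problem. Our lower bounds are built on the rectangle systems of [17], which Elbassioni et al. [8] have also used to prove hardness of stabbing problems.

Section 2 states the lower bounds and defines the instances that our algorithm handles. Section 3 presents and analyzes the algorithm for tsUFL, tsUFL-T, and tsUFL-DT. Section 4 transfers it to tsCCFL and tsCLR, and Section 5 concludes. The appendix contains the proofs of Theorems 3 and 4.

## 2 Hardness of Approximation

A *hierarchy of depth $t$* on a set $P$ is a sequence of partitions $\mathcal P_1,\dots,\mathcal P_t$, each coarsening the previous one. A hypergraph $\mathcal H=(P,\mathcal E)$ with nonempty edges is *$q$-hierarchical* if there are $q$ hierarchies on $P$ such that every edge is the intersection of one class from each. We write $\tau(\mathcal H)$ for the minimum size of a hitting set.

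**Lemma 2** *Given a $q$-hierarchical hypergraph $\mathcal H=(P,\mathcal E)$ and its hierarchies of depth at most $t$, one can construct in polynomial time an instance of any of the five problems with $n=|P|+2|\mathcal E|$ and $q$ inflation factors of spread at most $(2q|\mathcal E|)^t$. Its optimum is at most $\tau(\mathcal H)+1$, and every solution of cost $Z$ yields a hitting set of size at most $Z$.*

*Proof.* Let $\mathcal F:=P$, $m:=|\mathcal E|$, and $W:=2qm$. For distinct $i,i'\in P$ set $c_h(i,i'):=W^a$, where $a$ is the first index at which they share a class of hierarchy $h$, or $a=t+1$ if there is none. This is an ultrametric. Opening costs are $1$ in the first stage and $m$ in the second, and $u:=1$.

Suppose the edge $e$ is the intersection of classes with indices $a_1,\dots,a_q$. Place a client at a point of $e$. Add a scenario of probability $1/m$ in which only this client has demand, equal to $1$, and the factors are $W^{-a_h}/(2q)$. In this scenario the facilities in $e$ are within distance $1/2$ of the client, and all others are at distance at least $m$.

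With one active client, each of the five service costs lies between the distance to the nearest open facility and twice that distance. Opening a minimum hitting set therefore costs at most $\tau(\mathcal H)+1$. Conversely, every edge missed by the first-stage facilities contributes at least $1$ to the cost, which pays for adding one of its points. ∎

The appendix lifts hard covering instances to 2-hierarchical and 4-hierarchical hypergraphs. With Lemma 2 this gives the next two theorems. Both assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog} n})$ and apply to randomized algorithms.

**Theorem 3** *There is a $\delta>0$ such that none of the five problems has a $\delta\ln\ln n$-approximation for two inflation factors of spread $n^{O(\log n)}$.*

**Theorem 4** *There is a $\delta>0$ such that none of the five problems has a $(\ln n)^\delta$-approximation for four inflation factors of unrestricted spread.*

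Our algorithm handles three summands. It also tolerates distortion and a number of unrelated groups of scenarios.

**Definition 5** *An instance has* type $(\kappa,w)$ *if its scenarios can be partitioned into $w$ nonempty groups, each having a 3-fold order-preserving family $(\tilde c^k)$ on $\mathcal F$ with $\tilde c^k\le c^k\le\kappa\,\tilde c^k$ on $\mathcal F\times\mathcal F$. Here $\kappa\ge1$.*

Summands may be zero, so $q$-fold order-preserving instances with $q\le3$ have type $(1,1)$.

## 3 Sample and Complete Algorithm

We first write tsUFL, tsUFL-T, and tsUFL-DT as covering problems with penalties. For $K\subseteq\mathcal C$ let $N^k_r(K):=\{i\in\mathcal F: c^k(i,K)\le r\}$. Let $\mathcal K^k_r$ be the set of components of the graph on $\mathcal C^k_+$ formed by the edges of length at most $r$.

By Kruskal's algorithm, the length of a minimum spanning tree is the integral over $r\geq 0$ of the number of components at threshold $r$, minus one. We apply this with $X$ contracted to a root and obtain, for $X\ne\emptyset$,

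$$D^k(X)=\int_0^\infty\sum_{j\in\mathcal C^k_+}d^k_j\,\mathbf 1[X\cap N^k_r(j)=\emptyset]\,dr,\qquad T^k(X)=\int_0^\infty\sum_{K\in\mathcal K^k_r}\mathbf 1[X\cap N^k_r(K)=\emptyset]\,dr. \tag{1}$$

Both integrands are constant between consecutive values of $c^k$. Each summand on each such interval defines a *request* $e$, consisting of a scenario $k(e)$, a set $A_e\subseteq\mathcal F$, and a penalty $\pi_e$. The penalty is the product of $p_k$, the weight of the summand, and the length of the interval. On the last, unbounded interval we have $A_e=\mathcal F$ and $\pi_e=\infty$.

There are at most $2m|V|^3\le n^4$ requests. A request is *met* if $A_e$ contains a facility open in scenario $k(e)$. The expected service cost is exactly the total penalty of the unmet requests.

For $y,y^1,\dots,y^m\in[0,1]^{\mathcal F}$ write $\bar y^k:=y+y^k$ and $y(A):=\sum_{i\in A}y_i$. Our relaxation minimizes $C_F^*+C_S^*$, where

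$$C_F^*:=\sum_i f_iy_i+\sum_k p_k\sum_i f^k_iy^k_i,\qquad C_S^*:=\sum_e\pi_e\big(1-\bar y^{k(e)}(A_e)\big)^+ . \tag{2}$$

An infinite penalty is read as the constraint $\bar y^{k(e)}(\mathcal F)\ge1$. This is a linear program of polynomial size whose optimum is at most OPT.

### 3.1 Algorithm

A *sample of $y$* contains each facility $i$ independently with probability $y_i$. The union of $\lambda$ independent samples misses a set $A$ with probability at most $e^{-\lambda y(A)}$.

```
Input:  An instance and an integer λ ≥ 0.
Output: A feasible solution.
Compute an optimal solution (y, y^1, ..., y^m) of relaxation (2).
repeat 2λ times
    Open a sample of y in the first stage.
    Open a sample of y^k in scenario k, for each k.
Form a set cover instance on the unmet requests, with
    a set of cost f_i for each first-stage facility i,
    a set of cost p_k·f_i^k for each second-stage facility (i,k),
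    a singleton of cost π_e for each request e with π_e < ∞.
Run greedy set cover and open the facilities that it selects.
return the open facilities, with optimal connections.
```

**Sample and Complete**

The set of a facility consists of the requests that it would meet. We use Chvátal's theorem [5]: for every fractional cover $x$, the greedy cover costs at most $\sum_S H_{|S|}\,\mathrm{cost}(S)\,x_S$, where $H_s$ is the $s$-th harmonic number. In particular, $\lambda=0$ gives an $O(\log n)$-approximation for arbitrary metrics.

### 3.2 Analysis

We show that the sampled facilities can be repaired so cheaply that the logarithmic loss of the greedy step does not matter. The repair is used only in the analysis. Put $L:=\log_2n+2$, so that $H_{n^4}\le3L$ and $H_{n^5}\le4L$.

Consider one order-preserving family $(c^k)$ on $\mathcal F$, and place every facility at the head of its own list. The *levels* are the integers $0\le a\le\lceil\log_2|\mathcal F|\rceil$. There are at most $L$ of them. Let $P(i,a)$ consist of the first $\min\{2^a,|\mathcal F|\}$ entries of the list of $i$, and let $\rho^k(i,a):=\max_{v\in P(i,a)}c^k(i,v)$. We say that $i$ *sees $i'$ at level $a$* if

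$$\tfrac12\,c^k(i,i')\le\rho^k(i,a)\le2\,c^k(i,i')\qquad\text{for all }k.$$

A facility may have linearly many distinct distance scales, but it has only $L$ levels. The next lemma shows that levels suffice, provided we choose the right endpoint of each pair. It is an ordinal form of the familiar argument that the smaller side of a merge doubles in size.

**Lemma 6** *For any two facilities $i,i'$, possibly equal, one of them sees the other at some level.*

*Proof.* Every facility sees itself at level $0$. For $i\neq i'$ let $a$ be the least level with $P(i,a)\cap P(i',a)\ne\emptyset$. Then $a\ge1$, and $P(i,a-1)$ and $P(i',a-1)$ are disjoint sets of size $2^{a-1}$.

Fix $k$. Since $i'\notin P(i,a-1)$, we have $\rho^k(i,a-1)\le c^k(i,i')$, and symmetrically $\rho^k(i',a-1)\le c^k(i,i')$. All $2^a$ facilities of the two sets thus lie within distance $2c^k(i,i')$ of both $i$ and $i'$. Hence $\rho^k(i,a)$ and $\rho^k(i',a)$ are at most $2c^k(i,i')$.

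Choose $v\in P(i,a)\cap P(i',a)$, and name the two facilities so that $i'$ precedes $i$ in the list of $v$. This choice does not depend on $k$. For every $k$,

$$c^k(i,i')\le c^k(i,v)+c^k(v,i')\le2c^k(i,v)\le2\rho^k(i,a).$$

So $i$ sees $i'$ at level $a$. ∎

With three summands, one endpoint of every pair sees the other in at least two of them. A single ordered list then takes care of the remaining summand. This is the step that fails for four summands. Below, $\operatorname{diam}^k$ denotes the diameter in $c^k$.

**Lemma 7** *Consider an instance of type $(\kappa,w)$, a cost vector $f\ge0$, and $y\in[0,1]^{\mathcal F}$. Let $S$ be the union of $\lambda$ independent samples of $y$. There is a set $R\subseteq\mathcal F$, determined by $S$, with*

$$\mathbb E[f(R)]\le96\,wL^3e^{-\lambda/48}\sum_if_iy_i,$$

*such that in every outcome, for all scenarios $k$, all $A\subseteq\mathcal F$ with $y(A)\ge1/4$, and all $i_0\in A$,*

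$$c^k(i_0,S\cup R)\le21\kappa\,\operatorname{diam}^k(A).$$

*Proof.* Fix a group with the family $\tilde c^k=\tilde c^k_1+\tilde c^k_2+\tilde c^k_3$. Until the last two steps, $k$ ranges over this group. A subscript indicates the summand to which a radius $\rho$ or a diameter refers.

**Anchor sets.** For a facility $i$, an index $h\in[3]$, and levels $a=(a_g)_{g\ne h}$ let

$$Z(i,h,a):=\{v\in\mathcal F:\ \tilde c^k_g(i,v)\le2\rho^k_g(i,a_g)\text{ for all }k\text{ and both }g\ne h\}.$$

If $y(Z(i,h,a))\ge1/48$, sort this set by the list of $i$ in summand $h$. Its shortest initial segment of $y$-mass at least $1/48$ is called an *anchor set of $i$*. Over all groups, each facility has at most $3wL^2$ anchor sets.

**Claim.** *Every $A\subseteq\mathcal F$ with $y(A)\ge1/4$ has a subset $G(A)$ with $y(G(A))\ge1/8$ such that each $i\in G(A)$ has an anchor set $Z'$ satisfying*

$$\tilde c^k(i,v)\le9\max_g\operatorname{diam}^k_g(A)\qquad\text{for all }v\in Z'\text{ and all }k. \tag{3}$$

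For $i\in A$ let $A_{i,h}$ be the set of $v\in A$ that $i$ sees in both summands other than $h$. Let $A_i:=\bigcup_hA_{i,h}$. By Lemma 6 and the pigeonhole principle, all $i,v\in A$ satisfy $v\in A_i$ or $i\in A_v$. Define $G(A):=\{i\in A: y(A_i)\ge y(A)/4\}$ and $A^-:=A\setminus G(A)$. Counting the pairs inside $A^-$ gives

$$\tfrac12\,y(A^-)^2\le\sum_{i\in A^-}y_i\,y(A_i)\le\tfrac14\,y(A^-)\,y(A).$$

Thus $y(A^-)\le y(A)/2$ and $y(G(A))\ge1/8$.

For $i\in G(A)$ choose $h$ with $y(A_{i,h})\ge y(A)/12\ge1/48$. For $g\ne h$ let $a_g$ be the largest level at which $i$ sees a member of $A_{i,h}$ in summand $g$. Radii grow with the level, so $A_{i,h}\subseteq Z(i,h,a)$. The corresponding anchor set $Z'$ therefore exists.

Let $v\in Z'$. For $g\ne h$ we have $\tilde c^k_g(i,v)\le2\rho_g^k(i,a_g)\le4\operatorname{diam}^k_g(A)$, because $i$ sees a member of $A$ at level $a_g$. In summand $h$, the segment $Z'$ ends no later than the last member of $A_{i,h}$, so $\tilde c^k_h(i,v)\le\operatorname{diam}^k_h(A)$. Adding the three bounds proves the claim.

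**The repair set.** A *box at $i_0$* is the intersection of three nonempty initial segments, one from each of the three lists of $i_0$. Over all groups there are at most $w|\mathcal F|^4\le n^5$ boxes. Consider the sets $G(A')$ for all boxes $A'$ with $y(A')\ge1/4$, each formed in the group of its box. The vector $8y$ hits all of them fractionally. By Chvátal's theorem some fixed set $Y$ hits all of them and has $f(Y)\le32L\sum_if_iy_i$. Let

$$R:=\{i\in Y:\ S\text{ misses some anchor set of }i\}.$$

Each $i\in Y$ belongs to $R$ with probability at most $3wL^2e^{-\lambda/48}$. This proves the cost bound.

**Distances.** Let $k$, $A$, and $i_0$ be as in the statement, and put $\Delta:=\operatorname{diam}^k(A)$. In the group of $k$, let $A'$ be the smallest box at $i_0$ containing $A$. Each of its three segments can be taken to end in a member of $A$. Hence $\tilde c^k_g(i_0,v)\le\Delta$ for all $v\in A'$ and all $g$, and $\operatorname{diam}^k_g(A')\le2\Delta$.

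Choose $i\in Y\cap G(A')$. Then $\tilde c^k(i_0,i)\le3\Delta$. Either $i\in R$, or $S$ meets every anchor set of $i$. In the second case (3) gives $v\in S$ with $\tilde c^k(i,v)\le18\Delta$. In both cases $\tilde c^k(i_0,S\cup R)\le21\Delta$, and the lemma follows from $c^k\le\kappa\tilde c^k$. ∎

The distance guarantee controls both direct and tree connections. We fix a scenario and omit its index. Let $\hat D$ and $\hat T$ denote the integrals in (1) with each indicator $\mathbf 1[X\cap N=\emptyset]$ replaced by $(1-\bar y(N))^+$.

**Lemma 8** *Let $\bar y(\mathcal F)\ge1$. Suppose that $c(i_0,X)\le21\kappa\operatorname{diam}(A)$ whenever $\bar y(A)\ge1/2$ and $i_0\in A$. Then $D(X)\le86\kappa\hat D$ and $T(X)\le86\kappa\hat T$.*

*Proof.* **Direct connections.** For a client $j$ let $r$ be least with $\bar y(N_r(j))\ge1/2$. The client contributes at least $d_jr/2$ to $\hat D$. The set $N_r(j)$ has diameter at most $2r$, so $c(j,X)\le r+42\kappa r\le43\kappa r$.

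**Tree connections.** Call $K\in\mathcal K_r$ *light at $r$* if $\bar y(N_r(K))<1/2$, and *heavy* otherwise. Let $Q$ be the integral over $r$ of the number of light components. Then $Q\le2\hat T$.

For $j\in\mathcal C_+$ let $r_j$ be the first threshold at which the component of $j$ is heavy. It stays heavy afterwards. The component $K$ of $j$ at threshold $r_j$ is a *seed*, with $r_K:=r_j$, if $r_{j'}=r_j$ for all $j'\in K$. Distinct seeds are disjoint. Every component that is heavy at $r$ contains a seed with $r_K\le r$, namely the one defined by its client with the smallest $r_j$.

Let $\operatorname{mst}(K)$ be the length of a minimum spanning tree of a seed $K$, and put $Q_K:=\operatorname{mst}(K)+r_K$. For $r<r_K$, all components meeting $K$ are light and contained in $K$. The integral of their number over $[0,r_K)$ is $Q_K$. Hence $\sum_KQ_K\le Q$.

For each seed choose $j_K\in K$ within distance $r_K$ of a facility. Add a root to the complete graph on $\mathcal C_+$, and join it to each $j_K$ by an edge of length $r_K$. At every threshold, the components without the root are exactly the light ones. So this graph has a spanning tree of length $Q$.

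The set $N_{r_K}(K)$ has mass at least $1/2$ and diameter at most $\operatorname{mst}(K)+2r_K\le2Q_K$. Therefore $c(j_K,X)\le r_K+42\kappa Q_K$. Replacing the root edges by edges to $X$ gives

$$T(X)\le Q+42\kappa\sum_KQ_K\le43\kappa Q\le86\kappa\hat T.\qquad∎$$

**Theorem 9** *Let an instance of tsUFL, tsUFL-T, or tsUFL-DT have type $(\kappa,w)$, and let $\lambda:=\lceil48\ln(288\,\kappa wL^4)\rceil$. Then* **Sample and Complete** *runs in time polynomial in $\lambda$ and the input size, and returns a solution of expected cost at most*

$$(2\lambda+1)\,C_F^*+(1+1/L)\,C_S^*.$$

*In particular, it is an $O(\log(\kappa w)+\log\log n)$-approximation.*

*Proof.* The sampled facilities cost at most $2\lambda C_F^*$ in expectation.

Apply Lemma 7 to the first $\lambda$ rounds, once with $(f,y)$ and once with each $(f^k,y^k)$. This gives repair sets $R,R^1,\dots,R^m$. Their expected opening cost, with $R^k$ weighted by $p_k$, is at most $96wL^3e^{-\lambda/48}C_F^*$.

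If $\bar y^k(A)\ge1/2$, then $y(A)\ge1/4$ or $y^k(A)\ge1/4$. So Lemma 8 applies in every scenario with positive demand. Let $U$ be the set of requests met neither by the first $\lambda$ rounds nor by the repair sets. In every outcome, $\sum_{e\in U}\pi_e\le86\kappa C_S^*$. In particular, all penalties in $U$ are finite.

The last $\lambda$ rounds are independent of $U$. They leave a request of fractional mass $s=\bar y^{k(e)}(A_e)$ unmet with probability at most

$$e^{-\lambda s}\le(1-s)^++e^{-\lambda}.$$

This inequality follows from convexity for $s\le1$ and is immediate for $s>1$. The requests of $U$ that remain unmet thus have expected penalty at most $(1+86\kappa e^{-\lambda})C_S^*$.

The repair sets and the singletons of these remaining requests form a cover in the greedy step. In Chvátal's bound a facility is multiplied by at most $H_{n^4}\le3L$, and a singleton by $H_1=1$. The expected total cost is therefore at most

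$$\big(2\lambda+288\,wL^4e^{-\lambda/48}\big)C_F^*+\big(1+86\kappa e^{-\lambda}\big)C_S^*,$$

and the choice of $\lambda$ completes the proof. ∎

The algorithm uses neither the summands nor their lists, and the grouping enters only through $\lambda$. We have not optimized the constants.

### 3.3 Consequences via Distortion and Grouping

**Theorem 10** *The tsUFL, tsUFL-T, and tsUFL-DT problems have a randomized*

1. *$O(\log\log n)$-approximation for 3-fold order-preserving metrics, and for metrics within distortion $\operatorname{polylog} n$ of such a family;*
2. *$O(q\log\log\Delta+\log\log n)$-approximation for $q$ inflation factors of spread at most $\Delta$, where $\Delta\ge4$.*

*Proof.* The instances in (1) have type $(\operatorname{polylog}n,1)$. For (2), round the nonzero factors down to powers of two, and group the scenarios by their rounded factors. Each group then has a single rounded metric. The instance has type $(2,w)$ with $w\le(\log_2\Delta+3)^q$. Apply Theorem 9. ∎

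Part (1) includes up to three inflation factors of any spread. It also includes costs that combine three order-preserving families by a maximum or an $\ell_p$-norm, since these are within a factor 3 of the sum.

## 4 Two-Stage Capacitated-Cable Facility Location and Location Routing

We use two reductions of Willamowski and Bley [22, Lemmas 11 and 14, and the proofs of Theorems 13 and 15], which build on [19] and [13]. Given an instance $\mathcal I$ of tsCCFL or tsCLR, let $\mathcal J$ be the tsUFL-DT instance on $\mathcal C\cup\mathcal F$ whose demands are scaled by $1/u$ or $2/u$, respectively. Then:

- Every solution of $\mathcal I$ yields a solution of $\mathcal J$ with no larger facility cost and at most three times the service cost.
- Every solution of $\mathcal J$ can be converted in polynomial time into a solution of $\mathcal I$ with no larger facility cost and at most twice the service cost.

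Both conversions treat each scenario separately and use only that $c^k$ is a metric.

**Theorem 11** *For instances of type $(\kappa,w)$, tsCCFL and tsCLR have a randomized $O(\log(\kappa w)+\log\log n)$-approximation. The bounds of Theorem 10, and the $O(\log n)$ bound for arbitrary metrics, hold for them as well.*

*Proof.* The instance $\mathcal J$ has the same facility distances as $\mathcal I$, and hence the same type. Run Sample and Complete on $\mathcal J$ and convert the result. The ratio grows by a factor of at most 6. ∎

## 5 Conclusion

Under the stated complexity assumption, a second inflation factor raises the approximation threshold from a constant to $\Theta(\log\log n)$. A third does not change its order, and a fourth of unrestricted spread raises it to a power of $\log n$. The upper bound holds for sums of arbitrary order-preserving families and for all five connection types.

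We have not determined the exponent for four or more summands. It also remains open whether a deterministic algorithm, or a form of local search, attains $O(\log\log n)$ without knowing the summands.

## Appendix

Notation in the appendix is local. By Lemma 2, Markov's inequality, and repetition, a randomized $\rho$-approximation for one of the five problems yields a $4\rho$-approximation for hierarchical hitting set that fails with exponentially small probability.

### Lifting to Two Hierarchies

We expose the digits of a coordinate one at a time and take a union bound over all solutions, as in [17, Section 3].

**Lemma 12** *Let $\mathcal H=(U,\mathcal E)$ have $N$ vertices and maximum degree $B$. Let $M:=|\mathcal E|+1$, $1\le b\le N$, $\eta>0$, and let $t\ge(2bB\ln(eN)+2)/\eta$ be an integer. One can sample a 2-hierarchical hypergraph $\mathcal H'$ of depth $t$, with $NBM^t$ vertices and at most $t|\mathcal E|M^t$ edges, such that $\tau(\mathcal H')\le BM^t\tau(\mathcal H)$. With probability at least $1-e^{-M^t}$, every hitting set of $\mathcal H'$ of size at most $bBM^t$ yields at most $4b$ vertices of $\mathcal H$ that hit all but at most $2\eta$ edges. Both steps take time polynomial in the size of $\mathcal H'$.*

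*Proof.* Identify $\mathcal E$ with $\mathbb Z_M\setminus\{0\}$. The vertices of $\mathcal H'$ are the points $(v,a,z)\in U\times[B]\times\mathbb Z_M^t$. Such a point lies *above* $v$. We give each point a second address $x\in\mathbb Z_M^t$, one digit at a time.

A *block of level $\ell$* consists of the points with given values of $(x_1,\dots,x_{\ell-1},z_\ell,\dots,z_t)$. We maintain that each of these $M^t$ blocks has exactly $B$ points above every $v$. This holds for $\ell=1$.

Independently for each block of level $\ell$ and each $v$, list the edges containing $v$ and pad the list with zeros to length $B$. Assign its entries to the points above $v$ by a uniformly random bijection. A point receiving $e$ gets $x_\ell:=z_\ell+e$. In a block of level $\ell+1$ the digit $x_\ell$ is fixed and $z_\ell$ is free, so $x_\ell-z_\ell$ runs once through $\mathbb Z_M$. The block therefore has exactly $B$ points above every $v$.

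For each level $\ell\in[t]$, each block, and each $e\in\mathcal E$, the points of the block that received $e$ form an edge of $\mathcal H'$. It has one point above each $v\in e$. It is also the set of all points with given $(x_1,\dots,x_\ell)$ and given $(z_\ell,\dots,z_t)$. So $\mathcal H'$ is 2-hierarchical, and the points above a hitting set of $\mathcal H$ hit all its edges.

Fix a set $X$ of at most $bBM^t$ points. In a given block, let $\alpha(v)$ be the fraction of the points above $v$ that lie in $X$. Call the block *good* if

$$\sum_v\alpha(v)\le2b\qquad\text{and}\qquad\sum_{e\in\mathcal E}\prod_{v\in e}(1-\alpha(v))\le\eta.$$

Condition on the choices before level $\ell$, which determine the blocks of that level. At least half of these blocks satisfy the first inequality. If none is good, the expected number of edges of level $\ell$ missed by $X$ is at least $\eta M^t/2$.

Consider the indicators that a given list entry is assigned to a point of $X$. They form independent random permutations of fixed 0–1 vectors, and are therefore negatively associated [15]. The events that the individual edges are hit are increasing and depend on disjoint sets of these indicators. Their joint probability is thus at most the product of their probabilities [15], which is at most $e^{-\eta M^t/2}$.

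Hence $X$ is a hitting set without a good block with probability at most $e^{-t\eta M^t/2}$. There are at most $(eN)^{bBM^t}$ choices of $X$. By the choice of $t$, the union bound is at most $e^{-M^t}$.

Given a good block, select each $v$ independently with probability $\alpha(v)$. The number of selected vertices divided by $2b$, plus the number of missed edges divided by $\eta$, has expectation at most 2. The method of conditional expectations finds the required set. ∎

**Proof of Theorem 3.** For some $\delta_0>0$, hitting set is NP-hard to approximate within $\delta_0\ln s$, where $s$ is the number of vertices plus edges [6]. Suppose a $\delta\ln\ln n$-approximation exists. We use it repeatedly as a partial covering procedure, in the manner of [11].

Let $s$ be large, and guess the optimum $\tau$ by trying all values. Put $\Lambda:=\lceil\ln s\rceil$, $t:=\Lambda^5$, $\rho:=28\delta\ln\Lambda$, and $b:=\rho\tau$. Then $1\le\rho\le\Lambda$. If $b>N$, output all vertices. Otherwise repeat the following while $E'>0$ edges remain unhit.

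**Case 1:** Some vertex hits more than $\Lambda E'/\tau$ of them. Select it. This happens at most $\tau+1$ times.

**Case 2:** Otherwise, apply Lemma 12 to the remaining edges with $\eta:=E'/(2\Lambda)$. Since $bB\le\Lambda^2E'$, our $t$ is large enough. The instance from Lemma 2 has $2^t\le n\le s^{t+3}$. Its spread is therefore $n^{O(\log n)}$, and $\ln\ln n\le7\ln\Lambda$. We obtain a $\rho$-approximate hitting set of $\mathcal H'$, and from it at most $4\rho\tau$ vertices that leave at most $E'/\Lambda$ edges unhit. This happens at most $2\ln s/\ln\Lambda$ times.

With high probability we select at most $(224\,\delta\ln s+2)\tau$ vertices, in quasi-polynomial time. For $\delta<\delta_0/225$ this contradicts the assumption. ∎

### Lifting to Four Hierarchies

A *$t$-partite hypergraph* has vertex set $[t]\times[N]$ and at most one vertex of each edge in each part. We encode an edge as a nonzero vector $e\in\{0,\dots,N\}^t$, where $e_\ell=0$ means that it avoids part $\ell$.

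**Lemma 13** *From a $t$-partite hypergraph $\mathcal H$ with $E$ edges one can sample, in time $(2tNE)^{O(t)}$, a 4-hierarchical hypergraph $\mathcal H'$ and compute a number $Q\geq 1$ such that, with probability at least $2/3$,*

$$Q\big(\tau(\mathcal H)-\tfrac12\big)\le\tau(\mathcal H')\le Q\,\tau(\mathcal H).$$

*Proof.* **A random labeling.** Put $\varepsilon:=1/(2t(N+1))$, and let $M$ be a multiple of $N+1$. Independently for each $z\in[M]$, split $[M]$ uniformly at random into $N+1$ equal parts labeled $0,\dots,N$. Let $\chi(x,z)$ be the label of $x$, and let $G_v:=\chi^{-1}(v)$.

We need the following property for all labels $v$, both $w\in\{1,E\}$, and all maps $\phi,\psi:[M]\to[0,1]^E$:

$$\operatorname*{avg}_{(x,z)\in[M]^2}\min\{w,\langle\phi(z),\psi(x)\rangle\}\le\operatorname*{avg}_{(x,z)\in G_v}\min\{w,\langle\phi(z),\psi(x)\rangle\}+\varepsilon. \tag{4}$$

Rounding all entries down to multiples of $1/J$, with $J:=\lceil8E/\varepsilon\rceil$, changes each average by at most $\varepsilon/4$. For fixed rounded maps, Hoeffding's inequality bounds the probability of a deviation above $\varepsilon/2$ by $\exp(-M^2\varepsilon^2/(2(N+1)E^2))$. It applies because sampling without replacement in each column has no larger exponential moments than sampling with replacement [14]. There are $2(N+1)(J+1)^{2ME}$ choices in total. So for some $M$ polynomial in $tNE$, property (4) holds with probability at least $2/3$.

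**The hypergraph.** For $x,z\in[M]^t$ write $x_{\le\ell}$ and $z_{\ge\ell}$ for the prefix and the suffix. The vertices of $\mathcal H'$ are the triples $(\ell,x_{\le\ell},z_{\ge\ell})$ with $\chi(x_\ell,z_\ell)\ne0$. Such a vertex lies above $(\ell,\chi(x_\ell,z_\ell))$. Exactly $Q:=M^{t+1}/(N+1)$ vertices lie above each vertex of $\mathcal H$.

Every pair $(x,z)$ whose label vector $(\chi(x_\ell,z_\ell))_\ell$ is an edge of $\mathcal H$ defines an edge of $\mathcal H'$. It consists of those triples $(\ell,x_{\le\ell},z_{\ge\ell})$ that are vertices. Taking all vertices above a hitting set shows $\tau(\mathcal H')\le Q\tau(\mathcal H)$.

Order the strings $x$ lexicographically from the left and the strings $z$ from the right. As in [17, Section 2], vertices become rectangles, and an edge is the set of rectangles containing a point. Containment is a conjunction of four threshold conditions, one for each side of a rectangle. The sets defined by each condition form a chain. Completing each set of a chain to a partition by singletons gives a hierarchy. Thus $\mathcal H'$ is 4-hierarchical.

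**The lower bound.** A *strategy* consists of functions $\sigma_\ell(v;x_{\le\ell},z_{\ge\ell})\in\{0,1\}$ with $\sigma_\ell(0;\cdot)=0$. For $0\le r\le t$, let $\mu_{r,\ell,v}$ be the uniform distribution on $[M]^2$ if $\ell\le r$, and on $G_v$ if $\ell>r$. Let $\Phi_r$ be the minimum, over all strategies, of the sum of the following terms.

- For each $(\ell,v)\in[t]\times[N]$: the expectation of $\sigma_\ell(v;\cdot)$, where $(x_\ell,z_\ell)\sim\mu_{r,\ell,v}$ and all other digits are uniform and independent.
- For each edge $e$ of $\mathcal H$: the probability that $\sigma_\ell(e_\ell;\cdot)=0$ for all $\ell$, where the pairs $(x_\ell,z_\ell)\sim\mu_{r,\ell,e_\ell}$ are independent.

The indicator of a minimum hitting set of $\mathcal H'$ shows $\Phi_0\le\tau(\mathcal H')/Q$. For $r=t$ all terms use the same uniform $(x,z)$. Their sum is then the expected size of a vertex set of $\mathcal H$ plus the number of edges it misses, so $\Phi_t\ge\tau(\mathcal H)$. It remains to show $\Phi_r\le\Phi_{r-1}+1/(2t)$.

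Take an optimal strategy for $\Phi_{r-1}$ and keep all $\sigma_\ell$ with $\ell\ne r$. Their vertex terms do not change. In every other term, $\omega:=(x_{<r},z_{>r})$ is uniform for both $r-1$ and $r$, because each $G_v$ has a uniform $z$-marginal. Condition on $\omega$.

For an edge $e$, the blocks of digits $z_{<r}$, $(x_r,z_r)$, and $x_{>r}$ are independent. Only the distribution of $(x_r,z_r)$ changes between $r-1$ and $r$. The functions with $\ell<r$ depend only on $z_{\le r}$, and those with $\ell>r$ only on $x_{\ge r}$. Given $(x_r,z_r)$, the probability that they all vanish therefore has the form $\phi_e(z_r)\psi_e(x_r)$, with both factors in $[0,1]$.

Fix a label $v$. The term of $(r,v)$ and the terms of the edges with $e_r=v$ add up to the average, over $(x_r,z_r)$, of

$$\sigma_r+(1-\sigma_r)\sum_{e:\,e_r=v}\phi_e(z_r)\psi_e(x_r).$$

The best pointwise choice of $\sigma_r$ truncates the sum at $1$ if $v\ne0$. For $v=0$ the sum is left unchanged, which is the same as truncating it at $E$. By (4), passing from $G_v$ to $[M]^2$ increases this average by at most $\varepsilon$. Summing over the $N+1$ labels and averaging over $\omega$ completes the proof. ∎

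**Proof of Theorem 4.** We use the following consequence of the PCP theorem and parallel repetition [9, 20]. There is a $\theta>0$ such that, for every $r$, a 3-SAT formula of size $s$ can be turned in time $s^{O(r)}$ into a label cover instance with these properties.

- The graph is regular and bipartite, with $N$ vertices on each side. (Equal sides are obtained by duplicating vertices.)
- There are $7^r$ left labels and $2^r$ right labels. Each constraint $ab$ has a map $\pi_{ab}$ from left labels to right labels.
- If the formula is satisfiable, some labeling satisfies all constraints. Otherwise no labeling satisfies more than a fraction $2^{-\theta r}$.

Take $r:=\lceil\log_2\log_2s\rceil$. In the style of [16], form a hypergraph $\mathcal H$ on the vertex–label pairs. For each constraint $ab$ and each set $S$ of right labels it has the edge

$$\{(b,\beta):\beta\in S\}\cup\{(a,\alpha):\pi_{ab}(\alpha)\notin S\}.$$

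With one part for each left label and each right label, $\mathcal H$ is $t$-partite for $t=7^r+2^r=\operatorname{polylog}s$. Its size is $s^{O(r)}$. A satisfying labeling gives $\tau(\mathcal H)\le2N$.

Conversely, a hitting set of size $gN$ assigns a list of labels to each vertex. Taking $S$ to be the complement of the list of $b$ shows that the lists of $a$ and $b$ contain a consistent pair. At most $N/4$ lists are longer than $4g$. By regularity, random labels from the lists satisfy in expectation a fraction at least $\frac34(4g)^{-2}$ of the constraints. For an unsatisfiable formula this forces $g\ge2^{\theta r/2}/5$.

Lemmas 13 and 2 now produce instances with four inflation factors, with $\ln n\le\operatorname{polylog}s$ and a gap of $\Omega((\log s)^{\theta/2})$ between the two cases. For small enough $\delta>0$, a $(\ln n)^\delta$-approximation would decide 3-SAT in randomized quasi-polynomial time. ∎
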